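# The Sample Complexity of Universal Backdoor Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pichler et al. (2024) model backdoor detection as a test of a clean distribution against its mixture with an unknown backdoor distribution. On an alphabet of size $K$, their lower bound on the training set size grows like $\sqrt K$ and does not depend on the poisoning rate, while their upper bound grows like $K^2\log K$. We close this gap. For a detector that knows the clean distribution, we determine the required size up to universal constants, jointly in $K$, the poisoning rate $\gamma$, the overlap $\beta$ of the two distributions, and the error probability $\alpha\le 1/8$. For constant $\alpha$ and $\beta,\gamma\le 1/2$, it is of order

$$\frac{1+\sqrt{\beta K}}{\gamma}+\frac{(\beta K)^{1/3}}{\gamma^{4/3}}+\frac{\beta\sqrt K}{\gamma^2}.$$

In the latter range we also treat detectors that see only a finite clean validation set. We determine the feasible training and validation sizes up to a factor $\log^4K$ in one of four conditions. In particular, order $\sqrt K/\gamma$ validation samples are necessary even when the clean and backdoor distributions have disjoint supports.

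## 1 INTRODUCTION

An attacker who controls a small part of a training set can implant a backdoor in the resulting model. The defender rarely knows the attack in advance, and would like one detector that works against all attacks. Pichler et al. (2024) formalized this goal as a minimax testing problem. Their main theorem shows that it is out of reach on large alphabets, even if the detector receives the entire training set and the clean distribution.

Their bounds leave the cost of detection open. The lower bound on the training set size is at most $\sqrt{\beta K\log(1/\alpha)}$, and it is the same whether the attacker replaces every sample or one in a million. Their detector uses order $K^2\log(K/\alpha)/(\gamma^2(1-\beta)^2)$ samples. General identity testers reduce this number, but they too can be polynomially suboptimal here.

This raises three questions. How much does the attacker gain from a low poisoning rate? How much does the defender gain from a small overlap? How many clean samples are needed in place of the clean distribution?

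**Contributions.**

1. *A tight impossibility result.* Theorem 1 gives a lower bound of the correct order in all four parameters. It includes a regime in which the cost grows like the cube root of the alphabet size.
2. *Matching detectors.* Theorem 2 attains this bound up to a universal constant.
3. *The cost of an unknown clean distribution.* Theorem 3 gives the trade-off between training and validation sizes. Its lower bounds also hold for detectors that inspect only the trained model.

## 2 THEORETICAL FORMULATION AND RESULTS

Logarithms are natural. The letters $c,C$ denote positive universal constants, and $\lesssim,\gtrsim,\asymp$ hide only such constants. Proofs are in Appendix A.

### 2.1 Formulating Model Backdoor Detection

We use the model of Pichler et al. (2024). Let $P_0$ and $P_b$ be the clean and backdoor distributions on an alphabet $\mathcal X$ of size $K\ge2$. Fix $\gamma\in(0,1]$ and $\beta\in[0,1)$, and put

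$$P_1=(1-\gamma)P_0+\gamma P_b .$$

The pair $(P_0,P_b)$ is *admissible* if $\mathrm{TV}(P_0,P_b)\ge1-\beta$. Equivalently, its overlap $\sum_x\min\{P_0(x),P_b(x)\}$ is at most $\beta$.

A fair bit $J$ indicates whether an attack took place. The training set is $\mathcal D\sim P_J^N$, and the independent validation set is $\mathcal D'\sim P_0^M$, where $N,M\ge1$. A possibly randomized detector estimates $J$ from one of the following inputs.

- **Type 0:** a model trained on $\mathcal D$, and $\mathcal D'$.
- **Type 1:** $\mathcal D$ and $\mathcal D'$.
- **Type 2:** $\mathcal D$ and $P_0$.

**Definition 1.** A detector $g$ is *$\alpha$-error* if $\Pr\{g\ne J\}\le\alpha$ for every admissible pair. We write $N^*$ for the least $N$ at which an $\alpha$-error Type 2 detector exists.

Each type can simulate the preceding one, so lower bounds pass from Type 2 to Type 1 to Type 0.

### 2.2 (In)feasibility of Model Backdoor Detection

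Let $0<\alpha\le1/8$, $L=\log(1/\alpha)$ and $k=K/L$. The difficulty of Type 2 detection is governed by

$$\rho=\frac{1-\gamma}{\gamma}+\frac{\sqrt{\beta k}}{\gamma}+\frac{(\beta k)^{1/3}}{\gamma^{4/3}}+\frac{\beta(1+\sqrt k)}{\gamma^2(1-\beta)^2}. \tag{1}$$

If $\rho=0$, we read $L/\log(1+1/\rho)$ as zero.

#### 2.2.1 Impossibility

**Theorem 1.** *For all $K\ge2$, $\gamma\in(0,1]$, $\beta\in[0,1)$ and $\alpha\in(0,1/8]$, every $\alpha$-error detector of Type 0, 1 or 2 satisfies*

$$N\ge\frac{cL}{\log(1+1/\rho)} .$$

The cube root in (1) comes from a clean distribution that is far from uniform. Put mass $1-w$ on one symbol and spread $w$ evenly over the others. The attacker can now use about $\beta K/w$ rare symbols without exceeding the allowed overlap. Decreasing $w$ makes repetitions among poisoned samples less likely, but makes the total number of rare samples more revealing. The third term of (1) balances these effects.

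#### 2.2.2 Achievability

**Theorem 2.** *In the same parameter range, an $\alpha$-error Type 2 detector exists whenever*

$$N\ge\frac{CL}{\log(1+1/\rho)} .$$

Unless $\rho$ is very small, the detector merges the rarest symbols into one cell and thresholds a Gamma–Poisson Bayes factor.

**Corollary 1.** *We have $N^*\asymp1+L/\log(1+1/\rho)$. If $\gamma\le1/2$, then $\rho\ge1$ and*

$$N^*\asymp\frac{L+\sqrt{\beta KL}}{\gamma}+\frac{(\beta KL^2)^{1/3}}{\gamma^{4/3}}+\frac{\beta(L+\sqrt{KL})}{\gamma^2(1-\beta)^2}.$$

For constant $\alpha$ and $\beta,\gamma\le1/2$, the middle term dominates when $1/K\ll\beta\ll K^{-1/2}$ and $\beta K^{1/4}\ll\gamma\ll(\beta K)^{-1/2}$.

#### Illustrative Example

Take $\alpha=1/8$, $\beta=K^{-3/4}$ and $\gamma=K^{-1/4}$. The available bounds on $N^*$ have the following orders.

| Result | Kind of bound | Order |
|---|---|---|
| Pichler et al. (2024), Theorem 1 | lower | $K^{1/8}$ |
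| **Corollary 1** | **lower and upper** | $K^{5/12}$ |
| Hellinger identity testing (Daskalakis et al., 2018) | upper | $K^{3/4}$ |
| Total variation identity testing (Diakonikolas et al., 2018) | upper | $K$ |
| Pichler et al. (2024), Theorem 2 | upper | $K^{5/2}\log K$ |

### 2.3 Generalizing to Finite Validation Sets

Put $n=\min\{N,M\}$, $m=\max\{N,M\}$ and $b=\beta K/m$, and define

$$N_0=\frac{1+\sqrt{\beta K}}{\gamma}+\frac{(\beta K)^{1/3}}{\gamma^{4/3}}+\frac{\beta\sqrt K}{\gamma^2},\qquad M_0=\frac{(\beta+\gamma)\sqrt K}{\gamma^2},$$

$$H_1=\frac{\sqrt{K\min\{1,b\}}}{\gamma},\qquad H_2=\frac{\sqrt K\min\{b,\sqrt b\}}{\gamma^2}.$$

**Theorem 3.** *Let $K\ge3$, $0<\gamma\le1/2$ and $0\le\beta\le1/2$.*

*(a) Every $1/8$-error detector of Type 0 or 1 satisfies*

$$N\ge cN_0,\qquad M\ge cM_0,\qquad NM\ge\frac{cK}{\gamma^2},\qquad n\ge\frac{c(H_1+H_2)}{\log^4K}.$$

*(b) A $1/8$-error Type 1 detector exists if*

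$$N\ge CN_0,\qquad M\ge CM_0,\qquad NM\ge\frac{CK}{\gamma^2},\qquad n\ge C(H_1+H_2).$$

Three special cases are worth noting.

- For $\beta=0$, the characterization is tight up to constants: $N\gtrsim1/\gamma$, $M\gtrsim\sqrt K/\gamma$ and $NM\gtrsim K/\gamma^2$. The finite-alphabet bound of Pichler et al. is void here.
- With unlimited training data, the least validation size for Type 1 detection is of order $M_0$.
- For $N=M$, the threshold is, up to logarithmic factors,
$$M_0+\min\left\{\frac{\beta^{1/3}K^{2/3}}{\gamma^{4/3}},\ \frac{\sqrt\beta\,K^{3/4}}{\gamma}\right\}.$$

## 3 RELATED WORKS

**Undetectable backdoors.** The model, the detector types, and the use of a random backdoor support with a birthday argument are due to Pichler et al. (2024). Khaddaj et al. (2023) argue that backdoors cannot be distinguished from natural features without structural assumptions. Goldwasser et al. (2022) and Bogdanov et al. (2026) construct undetectable backdoors when the attacker controls training.

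**Identity testing.** Testing against all distributions at total variation distance $\varepsilon<1/2$ takes order $(L+\sqrt{KL})/\varepsilon^2$ samples (Paninski, 2008; Huang and Meyn, 2013; Diakonikolas et al., 2018). Corollary 1 recovers this rate, with $\varepsilon=\gamma(1-\beta)$, when $\beta$ is bounded away from zero. For $\beta\le1/2$ and constant error, the Hellinger tester of Daskalakis et al. (2018) gives $N^*\lesssim M_0$.

Zhang (2026) characterizes identity testing for every reference, distance and confidence, and attributes the worst case over references to a manuscript cited there as ProofRush (2026b). These results cover $\gamma=1$, for which we claim no new rate. For $\gamma<1$, our alternatives also satisfy $P_1\ge(1-\gamma)P_0$, which changes the answer when $\beta$ is small. The attack behind our cube-root term combines a fixed shift with a random perturbation, the structure that Zhang calls tilting and hiding.

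**Closeness testing.** Rates against unrestricted alternatives are given by Chan et al. (2014), Bhattacharya and Valiant (2015), Diakonikolas and Kane (2016), and Diakonikolas et al. (2021). From this work we borrow the unbiased quadratic statistic, the use of extra samples to flatten a distribution, and the use of heavy symbols as noise in lower bounds. Aliakbarpour et al. (2019) study the different problem in which the mixture belongs to the null hypothesis.

**Other tools.** We use the second-moment method (Ingster and Suslina, 2003) and moment matching through polynomial duality (Wu and Yang, 2016). Our Bayes factor is a Poisson analogue of that of Good (1967). Its analysis uses the recurrence method of Amos (1974) for ratios of Bessel functions.

## 4 CONCLUSIONS

We determined the order of the training set size needed for universal backdoor detection with a known clean distribution, for all $\alpha\le1/8$. A low poisoning rate raises the earlier lower bound by a factor of at least order $1/\gamma$. A small overlap helps the defender, but exploiting it requires a large validation set. We have not optimized constants. The logarithmic gap in Theorem 3, and the optimal dependence of that theorem on $\alpha$, remain open.

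## References

- M. Aliakbarpour, R. Kumar, R. Rubinfeld. Testing mixtures of discrete distributions. *COLT*, 2019.
- D. E. Amos. Computation of modified Bessel functions and their ratios. *Math. Comp.* 28, 1974.
- B. Bhattacharya, G. Valiant. Testing closeness with unequal sized samples. *NeurIPS*, 2015.
- A. Bogdanov, A. Rosen, N. Vafa. Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532, 2026.
- S.-O. Chan, I. Diakonikolas, G. Valiant, P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.
- C. Daskalakis, G. Kamath, J. Wright. Which distribution distances are sublinearly testable? *SODA*, 2018.
- I. Diakonikolas, T. Gouleakis, D. Kane, J. Peebles, E. Price. Optimal testing of discrete distributions with high probability. *STOC*, 2021.
- I. Diakonikolas, T. Gouleakis, J. Peebles, E. Price. Sample-optimal identity testing with high probability. *ICALP*, 2018.
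- I. Diakonikolas, D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
- S. Goldwasser, M. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. *FOCS*, 2022.
- I. J. Good. A Bayesian significance test for multinomial distributions. *JRSS B* 29, 1967.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.
- D. Huang, S. Meyn. Generalized error exponents for small sample universal hypothesis testing. *IEEE Trans. Inf. Theory* 59, 2013.
- Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- A. Khaddaj et al. Rethinking backdoor attacks. arXiv:2307.10163, 2023.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory* 54, 2008.
- G. Pichler, M. Romanelli, D. P. Manivannan, P. Krishnamurthy, F. Khorrami, S. Garg. On the (in)feasibility of ML backdoor detection as an hypothesis testing problem. *AISTATS*, 2024. arXiv:2402.16926.
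- Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory* 62, 2016.
- X. Zhang. Tilt and hide: Instance-optimal identity testing at every distance and confidence level. arXiv:2612.38951, 2026.

## A Proofs

Write $p=P_0$, $q=P_b$, $r=P_1$ and $\varepsilon=\gamma(1-\beta)$. For an admissible pair, the set $A=\{x:q_x>p_x\}$ satisfies

$$p(A)+q(A^c)\le\beta,\qquad (q-p)(A)\ge1-\beta .$$

Both conditional errors of an $\alpha$-error detector are at most $2\alpha$. If a test of $P$ against $Q$ has these errors, Cauchy–Schwarz gives $(1-2\alpha)^2\le2\alpha(1+\chi^2(Q\|P))$. For $\alpha\le1/8$, this implies

$$\log(1+\chi^2(Q\|P))\ge L/3. \tag{2}$$

Lemmas 1–4 are stated and proved in Appendix B.

### Proof of Theorem 1

We may assume $\rho>0$.

**Step 1: two symbols.** Take $p=(\beta,1-\beta)$ and $q=(1,0)$. The overlap of $p$ and $r$ is $1-\varepsilon$, so

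$$2\alpha\ge(1-\varepsilon)^N\ge\max\{1-\gamma,\beta\}^N. \tag{3}$$

Since $\log\frac1{2\alpha}\ge2L/3$, this gives $N\gtrsim L(1-\gamma)/\gamma$. It also proves the theorem for $\beta=0$, where $1+1/\rho=1/(1-\gamma)$. Assume $\beta>0$ from now on.

**Step 2: a random support.** For an integer $s\ge1$, put $w=\min\{1,\beta(K-1)/s\}$. Let $U$ be uniform on $K-1$ symbols. Let $p$ equal $wU$ on these symbols and $1-w$ on the last one. Draw $s$ independent symbols from $U$, and let $q$ be their empirical distribution. Its support has $p$-mass at most $\beta$, so $(p,q)$ is admissible.

Each poisoned sample selects one of the $s$ draws uniformly. Conditional on these selections being distinct, the poisoned samples are independent with law $U$. Let $\bar{\mathbb E}$ refer to the experiment with backdoor distribution $U$, and let $G\sim\mathrm{Bin}(N,\gamma)$ count its poisoned positions. Its samples have law $\bar r=(1-\gamma)p+\gamma U$. Averaging over $q$ gives

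$$\mathbb E_q\Pr\{g=0\mid J=1\}\ge\bar{\mathbb E}\Big[\mathbf 1\{g=0\}\prod_{0\le i<G}(1-i/s)_+\Big]. \tag{4}$$

First take $s=N$. The product is at least $N!/N^N\ge e^{-N}$. Both $p$ and $\bar r$ dominate $wU$, so $2\alpha\ge(w/e)^N$. Either $N>L$, or $w\ge\min\{1,\beta k/2\}$. Together with (3), this yields

$$N\ge\frac{2L}{3\log(e/\xi)},\qquad \xi=\max\{1-\gamma,\ \beta,\ \min\{1,\beta k/2\}\}.$$

If $\xi\le1/2$, each term of (1) is $O(\xi^{1/3})$. Hence $\xi\gtrsim\min\{1,\rho\}^3$ in all cases, which proves the theorem for $\rho\le1$.

For $\rho>1$ we obtain $N\gtrsim L$, and so, by Step 1, $\gamma N\ge c_1L$. It remains to show that $N/L$ is at least a constant times each of the last three terms of (1).

**Step 3: the square-root and cube-root terms.** Take $s=\lceil C_1\gamma^2N^2/L\rceil$, where $C_1=\max\{800,16/c_1\}$. Then $16\gamma N\le s\lesssim\gamma^2N^2/L$. The event $G\le8\gamma N$ has probability at least $7/8$. On it, the product in (4) is at least $e^{-G^2/s}\ge e^{-L/12}$.

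We have $\chi^2(\bar r\|p)=\gamma^2(1-w)/w$. Suppose that $N\gamma^2(1-w)/w\le L/12$, and put $z=2\alpha e^{L/12}<0.3$. In the experiment with backdoor distribution $U$, (4) bounds the probability of $\{g=0,\ G\le8\gamma N\}$ by $z$. Cauchy–Schwarz bounds the probability of $\{g=1\}$ by $\sqrt z$. Thus $7/8\le z+\sqrt z<0.85$, a contradiction.

Therefore $w=\beta(K-1)/s<1$ and $N\gamma^2/w>L/12$. Substituting the upper bound on $s$ gives

$$\gamma^2N^2\gtrsim\beta KL,\qquad \gamma^4N^3\gtrsim\beta KL^2 .$$

**Step 4: the last term.** For $\beta\le1/2$, apply Lemma 1 with $\eta=\beta$ and $\sigma=\gamma$ to the admissible pairs $(u,u_F)$. By (2), $N\gtrsim\beta(L+\sqrt{KL})/\gamma^2$.

For $\beta>1/2$, any pair with $\mathrm{TV}(p,q)\ge1/2$ yields an admissible pair $(p,\ p+2(1-\beta)(q-p))$. The detector is therefore also $\alpha$-error for overlap $1/2$ and poisoning rate $2\varepsilon$. The preceding case gives $N\gtrsim(L+\sqrt{KL})/\varepsilon^2$. ∎

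### Proof of Theorem 2

**Case $\rho<10^{-5}$.** Output 1 if some set of $p$-mass at most $\beta$ contains at least $N/2$ samples. For $\rho=0$, this test makes no errors. Otherwise we may assume $N\ge8L/\log(1/\rho)$.

By (1), $1-\gamma\le\rho$, $\beta\le\rho$ and $\beta K\le\rho^3L\le\rho^2N$. Since $r(A^c)\le2\rho$, an attack is missed with probability at most $2^N(2\rho)^{N/2}$.

Call $x$ heavy if $p_x>\rho/K$. A set of mass at most $\beta$ contains at most $\rho N$ heavy symbols. Given a set that triggers the test, divide the sample positions into first occurrences of its heavy symbols, its other occurrences, and the rest. The second class has at least $N/4$ positions.

Fix such a division and the values in the first class, whose total mass is at most $\beta$. Each sample in the second class must repeat one of these values or be non-heavy. Under $p$, this has probability at most $2\rho$. A union bound over divisions bounds the false alarm probability by $3^N(2\rho)^{N/4}$. Both errors are thus at most $\rho^{N/8}\le\alpha$.

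**Case $\rho\ge10^{-5}$.** Put $n=C_1\rho L$ with $C_1$ large. As $1/\log(1+1/\rho)\ge\rho$, we may assume $N\ge2n$. Use a $\mathrm{Poi}(n)$ number of samples. This number exceeds $N$ with probability at most $e^{-n/3}\le\alpha^2$.

Set $w=\min\{(1-\beta)/2,\ \varepsilon^2\rho\}$, and merge $S=\{x:p_x\le w/K\}$ into one cell $*$. The cell counts $X_x$ are independent Poisson variables, with null means $\lambda_x=np_x$. Put

$$a_*=8+\lambda_*,\qquad a_x=8+(1+\sqrt k)\lambda_x\quad(x\ne*).$$

With the functions of Lemma 2, output 1 if

$$\Lambda:=\prod_x\Lambda_{a_x,\lambda_x}(X_x)\ge e^{2L}.$$

The null expectation of $\Lambda$ is 1, so the false alarm probability is at most $\alpha^2$.

Under an attack, let $\phi_x$ be the numbers supplied by Lemma 2, and put $\Phi=\sum_x\phi_x$. Since $\sum_x(\lambda_x/a_x)^2\le L+1\le2L$, Markov's inequality gives

$$\Pr\{\Lambda<e^{2L}\}\le e^{4L-\Phi/4}.$$

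It suffices to prove $\Phi\ge24L$, for then both errors, including Poissonization, are at most $2\alpha^2\le\alpha$.

Sum the first inequality of Lemma 2 over $(A\setminus S)\cup\{*\}$. The total excess mean of these cells is at least $n\gamma(1-\beta-w)\ge n\varepsilon/2$. Also, $|A\setminus S|\le\beta K/w$. Cauchy–Schwarz gives

$$\frac{n\varepsilon}{2}\le2\sqrt{B\Phi}+\Phi,\qquad B=\frac{8\beta K}{w}+2(1+\sqrt k)n\beta+8+2nw. \tag{5}$$

We have

$$\varepsilon\rho\gtrsim1,\qquad \beta k\lesssim\rho^2\varepsilon^2(1-\beta),\qquad \beta k\lesssim\rho^3\varepsilon^4.$$

For $\beta\le1/2$, these follow from the first three terms of (1), using $\varepsilon\ge\gamma/2$ and $1/\gamma\le1+\rho\lesssim\rho$. For $\beta>1/2$, they follow from $\rho\ge(1+\sqrt k)/(2\varepsilon^2)$. Consequently $n\varepsilon\gtrsim C_1L$ and

$$\frac{BL}{(n\varepsilon)^2}\le\frac{8\beta k}{C_1^2\rho^2\varepsilon^2w}+\frac{8}{C_1^2\rho^2\varepsilon^2L}+\frac4{C_1}\lesssim\frac1{C_1}.$$

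For large $C_1$, (5) forces $\Phi\ge24L$. ∎

### Proof of Theorem 3(a)

The bound $N\gtrsim N_0$ is Corollary 1. Also, (3) gives $\gamma N\ge1$.

**Step 1: validation size.** Leave one symbol unused. Every distribution on the other symbols then belongs to an admissible pair, so the false alarm guarantee applies to it. Apply Lemma 1 on $K-1$ symbols with

$$\eta=\gamma+(1-\gamma)\beta,\qquad \sigma=-\gamma/(1-\gamma).$$

Then $v_F=(u-\gamma u_F)/(1-\gamma)$ is a distribution with $v_F(F)=\beta$. The pair $(v_F,u_F)$ is admissible and has $P_1=u$.

Compare this attack with the clean case $P_0=u$. The training set has law $u^N$ in both, independently of $F$. The detector must therefore distinguish $u^M$ from $\mathbb E v_F^M$, and (2) gives $M\gtrsim M_0$.

For bounded $K$, the two bounds obtained imply the other two. We may thus assume that $K$ exceeds a large constant. Set aside two symbols, one of which stays unused, and write $K$ for the number remaining.

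**Step 2: reduction to independent symbols.** Multiply $N$ and $M$ by a large constant and regard them as Poisson sampling rates. This affects the claims only by constants. For nonnegative vectors $\tilde p,\tilde q$, put $\tilde r=(1-\gamma)\tilde p+\gamma\tilde q$, and write $|\cdot|$ for total mass. Call the pair *good* if

$$|\tilde p|\ge\tfrac34,\qquad \gamma N(|\tilde p|-|\tilde q|)^2\le10^{-4},\qquad \sum_x\min\{\tilde p_x,\tilde q_x\}\le\beta/2. \tag{6}$$

A good pair has $|\tilde q|\ge1/2$, so its normalization is admissible. The Hellinger affinity of Poisson laws gives

$$\mathrm{TV}(\mathrm{Poi}(s),\mathrm{Poi}(t))\le|\sqrt s-\sqrt t|. \tag{7}$$

Thus rescaling $\tilde q$ to mass $|\tilde p|$ changes the law of the training counts by at most $0.01$.

Order the Poisson samples randomly and run the detector on as many as it needs. There are enough with probability at least $0.99$. For a good pair, the detector outputs 1 with probability at least $0.73$ when the count means are $(N\tilde r,M\tilde p)$. It does so with probability at most $0.26$ when they are $(Nu,Mu)$, for either $u=\tilde p$ or $u=\tilde r$. Hence, *if a random pair is good with probability at least $0.95$, the two resulting mixtures have total variation distance greater than $1/3$.*

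Take $u=\tilde p$ if $M\ge N$ (Case I), and $u=\tilde r$ otherwise (Case II). Put $\tau=m/K$ and $\kappa=n/m$. Give each symbol an independent copy of a random pair $(\lambda,\zeta)$, and define the vectors by

$$u_x=\lambda/m,\qquad \tilde r_x-\tilde p_x=\zeta/m,\qquad \tilde q_x=\tilde p_x+\zeta/(\gamma m).$$

Any probability not assigned below goes to $(0,0)$.

The two laws of a symbol's counts are those of Lemma 3, with $-\zeta$ in place of $\zeta$ in Case II. Write $\chi^2$ for their divergence. The product laws have total variation distance at most $\frac12(e^{K\chi^2}-1)^{1/2}$. If $\mathbb E|\tilde p|=\mathbb E|\tilde q|$, Chebyshev's inequality shows that the second condition of (6) fails with probability

$$O\!\left(\frac{N\,\mathbb E\zeta^2}{\gamma\tau^2K}\right). \tag{8}$$

In the remaining steps, $c$ is a sufficiently small constant, chosen last.

**Step 3: the product $NM$.** In Case II, $NM\ge M^2\gtrsim K/\gamma^2$. In Case I, suppose that $nm\gamma^2\le cK$.

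If $\tau\le1/4$, assign probabilities $1/4$, $\tau^2$ and $1/4$ to

$$(4\tau,-4\gamma\tau),\qquad(1,-\gamma),\qquad(0,4\gamma\tau(1+\tau)).$$

Then $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\lesssim\gamma^2\tau^2$. The moments in Lemma 3 satisfy $|\mu_l|\le l\,\mathbb E[|\zeta|\lambda]=5l\gamma\tau^2$. Hence $K\chi^2\lesssim K\kappa\gamma^2\tau^2\le c$.

If $\tau>1/4$, assign probability $1/4$ to each of $(1,-\gamma)$ and $(0,\gamma(1+4\tau))$. Give one reserved symbol the masses $(\tilde p_x,\tilde q_x)=(1,0)$. Now $|\zeta|\le8\gamma\tau$ and $\kappa\gamma^2\tau^2\le c/K$, so again $K\chi^2\lesssim c$. By (7), the reserved symbol adds at most $\gamma\sqrt n\le2\sqrt c$ in total variation.

In both constructions the supports are disjoint and $\mathbb E|\tilde p|=\mathbb E|\tilde q|$. The first condition of (6) holds with probability at least $0.99$, by binomial concentration or because of the reserved symbol. The bound (8) is $O(\gamma n/K)=O(\sqrt{c/K})$. This contradicts Step 2.

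**Step 4: matching moments.** We may assume $\beta>0$. Put $d=\lceil\log K\rceil$, and fix a small constant $c_2$. If $\tau>c_2/d^2$, then $b\lesssim\beta d^2$. In that case $H_1+H_2\lesssim d^2\min\{N_0,M_0\}$, and we are done. So assume $\tau\le c_2/d^2$.

In Case I, set $\gamma'=\gamma$ and $t_0=0$. In Case II, set $\gamma'=\gamma/(1-\gamma)$ and $t_0=4\gamma'\tau$. In both cases, $\zeta=-\gamma'\lambda$ means $\tilde q_x=0$.

Lemma 4 supplies distinct nodes $t_j\in[1/(4d^2),1]$ and weights $\nu_j$, $j\ge1$, such that

$$\sum_j\nu_jf(t_j)=f(4\tau)-f(t_0)\quad(\deg f<d),\qquad \sum_j|\nu_j|\le16\tau d^2.$$

Adding a node of weight zero if necessary, assume $t_1=1$. Put

$$\nu_j^-=|\nu_j|+\tau\mathbf 1\{j=1\},\qquad \nu_j^+=\nu_j^-+\nu_j,\qquad h=\max\{1,\ 13200\,d^2/b\}.$$

Use the following law.

| $(\lambda,\zeta)$ | Probability |
|---|---|
| $(4\tau,-4\gamma'\tau)$ | $1/4$ |
| $(t_0,4\gamma'\tau)$ | $1/4$ |
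| $(t_j,-\gamma't_j)$, $j\ge1$ | $\tau\nu_j^-/t_j$ |
| $(t_j,h\gamma't_j)$, $j\ge1$ | $\tau\nu_j^+/(ht_j)$ |
| $(1,0)$ | $\beta\tau/400$ |

The listed probabilities sum to $1/2+O(\tau^2d^4+\tau)\le1$. The vectors are nonnegative in Case I, and also in Case II provided $h\gamma'\le1$.

The first row ensures $|\tilde p|\ge3/4$ with probability at least $0.99$. Only the last two rows create overlap, and there $\tilde p_x\le u_x$. The expected overlap is thus at most $33\tau d^2/h+\beta/400\le\beta/200$. The third condition of (6) therefore holds with probability at least $0.99$.

By construction, $\mathbb E[\zeta f(\lambda)]=0$ whenever $\deg f<d$. In particular, $\mathbb E|\tilde p|=\mathbb E|\tilde q|$. The table also gives

$$\mathbb E|\zeta|\lesssim\tau,\qquad \mathbb E\zeta^2\lesssim\gamma^2\tau^2hd^2,\qquad \Pr\{\lambda=1\}\gtrsim\tau^2(1+b). \tag{9}$$

The moment sum in Lemma 3 consequently contributes $O(K\sum_{l\ge d}3^l/l!)$ to $K\chi^2$. This is $o(1)$ as $K\to\infty$, uniformly in the other parameters.

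**Step 5: the term $H_2$.** If $\beta<K^{-1/2}$, then $H_2\le K/(m\gamma^2)$ and Step 3 suffices. If $h\gamma'>1$ in Case II, then $b\lesssim d^2\gamma$, so $H_2\lesssim d^2M_0$ and Step 1 suffices. Exclude these cases, and suppose $n\le cH_2/d^4$.

We have $\kappa h^2\gamma'^2\le1$. This is immediate if $h=1$. Otherwise,

$$\kappa h^2\gamma'^2\lesssim\frac{n\gamma^2d^4}{mb^2}\le\frac{c}{\beta\sqrt K}\le c.$$

Lemma 3 applies. Using (9) and $h\lesssim d^2/\min\{1,b\}$, we get

$$K\chi^2\lesssim o(1)+\frac{n^2\gamma^4h^2d^4}{K(1+b)}\lesssim o(1)+c^2 .$$

In both cases $(N/m)h\gamma\le1$, so (8) is $O(\tau d^2)=O(c_2)$. This contradicts Step 2.

**Step 6: the term $H_1$.** In Case II, Step 1 suffices because $H_1\le M_0$. In Case I, suppose $n\le cH_1/d^2$. Then

$$K\kappa^2\mathbb E\zeta^2\lesssim n^2\gamma^2hd^2/K\lesssim c^2 .$$

Since $\gamma n\ge1$, the bound (8) is also $O(c^2)$.

The second derivative of the Poisson mass function with respect to its mean has $\ell_1$ norm at most 4. Taylor's formula therefore gives

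$$\mathrm{TV}(\mathbb E\,\mathrm{Poi}(S),\mathrm{Poi}(\mathbb ES))\le\mathrm{Var}\,S$$

for a nonnegative random variable $S$. Applying this conditionally on $\lambda$, we may replace $\zeta$ by $\bar\zeta=\mathbb E[\zeta\mid\lambda]$ in the count laws, at a total cost of $O(c^2)$.

The moments $\mu_l$ are unchanged. For $j\ge1$,

$$\mathbb E[\zeta\mathbf 1\{\lambda=t_j\}]=\gamma\tau\nu_j,\qquad \Pr\{\lambda=t_j\}\ge\tau|\nu_j|.$$

Hence $|\bar\zeta|\le\gamma$ and $\mathbb E\bar\zeta^2\lesssim\gamma^2\tau^2d^2$. For the modified laws, Lemma 3 gives $K\chi^2\lesssim o(1)+n^2\gamma^4d^4/K\lesssim o(1)+c^2$. This again contradicts Step 2. ∎

### Proof of Theorem 3(b)

Divide $n$ and $m$ by 1000, which affects the hypotheses only by constants. Choose a large constant $C_1$, and then take the constant $C$ of the theorem much larger. If $m\le K$, put $m'=m$. Otherwise put

$$m'=\max\{K,\ C_1\sqrt K,\ C_1K/(n\gamma^2)\}.$$

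The hypotheses imply

$$C_1\sqrt K\le m'\le m,\qquad n\gamma^2\ge C_1\max\{K/m',\gamma\}. \tag{10}$$

In this proof $r$ denotes the actual training distribution, and $\delta=r-p$. Let $u=p$ if $M\ge N$, and $u=r$ otherwise. Except with probability $0.01$, the available samples supply independent counts

$$X_x\sim\mathrm{Poi}(nr_x),\qquad Y_x\sim\mathrm{Poi}(np_x),\qquad W_x\sim\mathrm{Poi}(m'u_x).$$

**The detector.** Put $T=X+Y$, $S=\{x:W_x>0\}$ and $\omega_x=1/(1+W_x)$. Define

$$Z=\sum_x\omega_x\big((X_x-Y_x)^2-T_x\big),\qquad V=2\sum_x\omega_x^2T_x(T_x-1).$$

Output 1 if $Z>10\sqrt V$, or if $|X(F)-Y(F)|>10\sqrt{T(F)}$ for $F=S$ or $F=S^c$.

Under the null, given $W$ and $T$, the $X_x$ are independent $\mathrm{Bin}(T_x,1/2)$ variables. The statistics are centered, with variances $V$ and $T(F)$. The three tests together have level at most $0.03$.

**The quadratic test.** Assume now that there is an attack, and condition on $W$. Put $\mu=n^2\sum\omega_x\delta_x^2$ and $\sigma^2=n^2\sum\omega_x^2u_x^2$. Poisson moment identities and $p+r\le2u+|\delta|$ give

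$$\mathbb EZ=\mu,\qquad \mathbb EV=2n^2\sum\omega_x^2(p_x+r_x)^2\le16\sigma^2+4\mu,$$

$$\mathrm{Var}\,Z=\mathbb EV+4n^3\sum\omega_x^2\delta_x^2(p_x+r_x)\le\mathbb EV+8\sigma\mu+4\mu^{3/2}.$$

So this test has power at least $0.99$ once $\mu/(1+\sigma)$ exceeds a large constant.

To remove the conditioning, define

$$\bar\omega_x=\frac1{1+m'u_x},\quad \pi_x=1-e^{-m'u_x},\quad \Theta=m'\sum\bar\omega_x\delta_x^2,\quad w=\sum u_x\pi_x.$$

Since $\mathbb E[1/\omega_x]=1/\bar\omega_x$, the sum $\sum\bar\omega_x^2\delta_x^2/\omega_x$ has mean $\Theta/m'$. Markov's inequality and Cauchy–Schwarz give $\mu\ge n^2\Theta/(100m')$ with probability at least $0.99$.

For $u_x>0$, we have $\mathbb E\omega_x^2\le\min\{\pi_x/(m'u_x),\ 2/(m'u_x)^2\}$. Hence $\sigma^2\le200n^2\min\{wm',K\}/m'^2$ with probability at least $0.99$. The quadratic test thus has power at least $0.97$ if both

$$\frac{n^2\Theta}{m'}\qquad\text{and}\qquad\frac{n\Theta}{\sqrt{\min\{wm',K\}}} \tag{11}$$

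exceed a large constant.

Note that $m'u_x\bar\omega_x\le\pi_x\le2m'u_x\bar\omega_x$ and $\|\delta\|_1\ge\gamma$. Cauchy–Schwarz yields

$$w\ge\frac{m'}{K+m'},\qquad \Theta\ge\frac{\gamma^2m'}{K+m'}. \tag{12}$$

**Case 1: $\sum q_x\pi_x<w/1000$.** We have $\mathbb E\,u(S)=w$ and $\mathrm{Var}\,u(S)\le w/m'$. By (10) and (12), with probability at least $0.98$ both $q(S)\le w/10$ and $u(S)\ge w/2$ hold. As $u$ is a convex combination of $p$ and $q$, it follows that

$$p(S)\ge w/2,\qquad r(S)\le p(S),\qquad |\delta(S)|\ge0.8\gamma\,p(S).$$

The linear test on $F$ has power at least $0.99$ when $n\delta(F)^2/(p+r)(F)$ is large. If $m'\le K$, this ratio for $F=S$ is $\gtrsim n\gamma^2m'/K$.

If $m'>K$, then $\gamma/5\le|\delta(S^c)|\le\gamma$. Moreover, $u(S^c)\le100K/m'$ with probability at least $0.99$. The ratio for $F=S^c$ is then $\gtrsim n\gamma^2/(K/m'+\gamma)$. In both situations, (10) makes the ratio large.

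**Case 2: $\sum q_x\pi_x\ge w/1000$.** On $A$ we have $p\le u\le p+\delta$. The overlap bound and Cauchy–Schwarz give

$$\gamma\Big(\frac w{1000}-\beta\Big)\le\sum_{x\in A}\delta_x\pi_x\le2\sqrt{\beta\Theta}+2\Theta\,\mathbf 1\{N>M\}.$$

According to whether $w\ge2000\beta$, at least one of the following holds:

1. $w\gtrsim\beta$ and $\beta\Theta\gtrsim\gamma^2w^2$;
2. $N>M$ and $\Theta\gtrsim\gamma w$;
3. $w\lesssim\beta$.

Suppose first that $m\le K$, so $w\ge m/(2K)$. In alternative 1,

$$\frac{\beta m}{w^2}\lesssim K\min\{1,b\},\qquad \frac{\beta\sqrt m}{w^{3/2}}\lesssim\sqrt K\min\{b,\sqrt b\}.$$

The ratios in (11) are therefore $\gtrsim(n/H_1)^2$ and $\gtrsim n/H_2$. In alternative 3 we have $b\gtrsim1$, and (12) gives the same two bounds. In alternative 2, the ratios are $\gtrsim n^2\gamma/K$ and $\gtrsim n\gamma/\sqrt K$, and $n\gtrsim CM_0$. In each alternative, both ratios are large.

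Suppose now that $m>K$, so $w\ge1/2$. Put $\eta=\beta$ if $M\ge N$, and $\eta=\beta+\gamma$ otherwise. Each alternative gives $\eta\Theta\gtrsim\gamma^2$, using (12) for the third. By the definition of $m'$, it suffices that $n$ exceed a large constant times

$$\frac{\sqrt{\eta K}}\gamma+\frac{(\eta K)^{1/3}}{\gamma^{4/3}}+\frac{\eta\sqrt K}{\gamma^2}.$$

This expression is at most $N_0$ if $M\ge N$, and at most $3M_0$ otherwise.

Including Poissonization, both conditional errors are below $1/8$. ∎

## B Auxiliary Results

**Lemma 1 (A planted set).** *Let $K\ge2$, $L\ge2$ and $\eta\in(0,1)$. There are a distribution $u$ on $K$ symbols and a random set $F$ with $u(F)=\eta$ that have the following property. Put $u_F=u(\cdot\mid F)$. If $\sigma\in\mathbb R$ is such that $v_F=u+\sigma(u_F-u)$ is nonnegative, and $n\sigma^2\le\eta(L+\sqrt{KL})/25$, then*

$$\log\big(1+\chi^2(\mathbb Ev_F^n\|u^n)\big)\le L/4.$$

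*Proof.* For an independent copy $F'$,

$$1+\chi^2=\mathbb E\Big(\sum_x\frac{v_F(x)v_{F'}(x)}{u(x)}\Big)^n\le\mathbb E\exp\Big(n\sigma^2\Big(\frac{u(F\cap F')}{\eta^2}-1\Big)\Big).$$

If $K\le16L$, take $u=(\eta,1-\eta,0,\dots)$ and $F=\{1\}$. The exponent is at most $L/5$.

Otherwise put

$$s=\big\lfloor\max\{\eta(K-1),\sqrt{KL}\}\big\rfloor,\qquad K'=\min\{K-1,\lfloor s/\eta\rfloor\}.$$

Then $K'\ge\max\{s,K/4\}$. Give mass $\eta/s$ to each of $K'$ symbols, for a total of $w=K'\eta/s$, and give mass $1-w$ to one further symbol. Let $F$ be a uniform $s$-subset of the first $K'$ symbols.

If $K'=\lfloor s/\eta\rfloor$, then $1/w-1\le1/K'$. If not, then $s\le\sqrt{KL}$. Either way, $1/w-1\le4\sqrt{KL}/(\eta K)$.

Put $z=n\sigma^2/(\eta\sqrt{KL})\le1/20$ and $\theta=n\sigma^2/(s\eta)\le2z$. The variable $I=|F\cap F'|$ is hypergeometric with mean $s^2/K'$. Its moment generating function is at most that of $\mathrm{Bin}(s,s/K')$ (Hoeffding, 1963, Theorem 4). Thus $\log\mathbb Ee^{\theta(I-\mathbb EI)}\le\theta^2s^2/K'$, and

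$$\log(1+\chi^2)\le n\sigma^2(1/w-1)+\theta^2s^2/K'\le(4z+4z^2)L\le L/4.\qquad∎$$

**Lemma 2 (Gamma–Poisson Bayes factor).** *Let $\lambda\ge0$, $a\ge\max\{8,\lambda\}$ and $B=a+\lambda$. With $(a)_j$ denoting the rising factorial, put*

$$\Lambda_{a,\lambda}(j)=e^\lambda(a/B)^a\,(a)_j/B^j .$$

*Its expectation under $\mathrm{Poi}(\lambda)$ is 1. For every $\mu\ge0$, there is $\phi\ge0$ such that*

$$\mu-\lambda\le2\sqrt{B\phi}+\phi,\qquad \log\mathbb E_{\mathrm{Poi}(\mu)}\Lambda_{a,\lambda}^{-1}\le(\lambda/a)^2-\phi/4 .$$

*Proof.* The first claim is the negative binomial series. For the second, let $f_a(z)=\sum_jz^j/(j!\,(a)_j)$, so that

$$\mathbb E\Lambda_{a,\lambda}^{-1}=e^{-\lambda-\mu}(B/a)^af_a(\mu B).$$

Put $m_a=zf_a'/f_a$. This is the mean of the law proportional to $z^j/(j!\,(a)_j)$. Since $(a)_j/(a+1)_j$ decreases in $j$, we have $m_{a+1}\le m_a$. The identities $zf_a''+af_a'=f_a$ and $f_a'=f_{a+1}/a$ give

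$$\frac{f_a'}{f_a}=\frac1{a+m_{a+1}},\qquad z=m_{a+1}(a+1+m_{a+2})\le m_{a+1}(a+1+m_{a+1}).$$

Define $v,v'\ge0$ by $z=v(a+v)=v'(a+1+v')$. Then $m_{a+1}\ge v'$ and $v-v'=v'/(a+v+v')\le v/(a+2v)$. Therefore

$$\frac{f_a'(z)}{f_a(z)}\le\frac1{a+v}+\frac{v}{a^2(a+2v)}.$$

Let $V\ge0$ solve $V(a+V)=\mu B$. Integrating with $dz=(a+2v)\,dv$ gives

$$\log f_a(\mu B)\le2V-a\log(1+V/a)+V^2/(2a^2).$$

With $D=V-\lambda$, we have $\mu-\lambda=D(1+\lambda/B)+D^2/B$, and hence

$$\log\mathbb E\Lambda_{a,\lambda}^{-1}\le a\Big(\frac DB-\log\Big(1+\frac DB\Big)\Big)-\frac{D^2}B+\frac{V^2}{2a^2}.$$

If $D\le0$, then $\mu\le\lambda$ and $D/B\ge-1/2$. Since $y-\log(1+y)\le y^2$ on $[-1/2,0]$, we may take $\phi=0$.

If $D>0$, use $y-\log(1+y)\le y^2/2$ and $a^2\ge4B$. The right side is at most

$$-\frac{D^2}{2B}+\frac{\lambda^2+D^2}{a^2}\le\frac{\lambda^2}{a^2}-\frac{D^2}{4B}.$$

Take $\phi=D^2/B$. ∎

**Lemma 3 (Comparing Poisson mixtures).** *Let $0<\kappa\le1$. Let $(\lambda,\zeta)$ be a random pair with $0\le\lambda\le1$, $\lambda+\zeta\ge0$, $\kappa\zeta^2\le1$ and $\Pr\{\lambda=1\}>0$. For $j=0,1$, put*

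$$Q_j=\mathbb E\big[\mathrm{Poi}(\kappa(\lambda+j\zeta))\otimes\mathrm{Poi}(\lambda)\big].$$

*With $\mu_l=\mathbb E[\zeta(\lambda-1)^l]$, we have*

$$\chi^2(Q_1\|Q_0)\lesssim\frac1{\Pr\{\lambda=1\}}\Big(\kappa\sum_{l\ge0}\frac{3^l}{l!}\mu_l^2+\kappa^2(\mathbb E\zeta^2)^2\Big).$$

*Proof.* We have $Q_0\ge\Pr\{\lambda=1\}R$, where $R=\mathrm{Poi}(\kappa)\otimes\mathrm{Poi}(1)$. The Poisson mass functions $\psi_s$ satisfy

$$\sum_i\frac{\psi_s(i)\psi_{s'}(i)}{\psi_t(i)}=e^{(s-t)(s'-t)/t}.$$

Expanding this exponential in both coordinates, with $v=\lambda-1$, gives

$$\sum\frac{(Q_1-Q_0)^2}{R}=\sum_{i\ge1,\ j\ge0}\frac{\kappa^i}{i!\,j!}\Big(\mathbb E\big[((v+\zeta)^i-v^i)v^j\big]\Big)^2.$$

By Taylor's formula, the expectation differs from $i\mu_{i+j-1}$ by at most $\binom i2(2/\sqrt\kappa)^{i-2}\mathbb E\zeta^2$. The squared remainders contribute $O(\kappa^2(\mathbb E\zeta^2)^2)$. For the linear parts, $i\le2^{i-1}$ gives

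$$\sum_{\substack{i\ge1,\ j\ge0\\ i+j-1=l}}\frac{\kappa^ii^2}{i!\,j!}\le\kappa\frac{3^l}{l!}.\qquad∎$$

**Lemma 4 (Interpolation).** *Let $d\ge1$, $x,y\in[0,1]$ and $I=[1/(4d^2),1]$. There are finitely many nodes $t_j\in I$ and weights $\nu_j$ with $\sum_j|\nu_j|\le4d^2|x-y|$ such that $f(y)-f(x)=\sum_j\nu_jf(t_j)$ for every polynomial $f$ of degree less than $d$.*

*Proof.* Markov's polynomial inequality states that $\|f'\|_{[0,1]}\le2d^2\|f\|_{[0,1]}$ in supremum norm. It implies $\|f\|_{[0,1]}\le\|f\|_I+\frac12\|f\|_{[0,1]}$. Hence $|f(y)-f(x)|\le4d^2|x-y|\,\|f\|_I$.

On the finite-dimensional space of these polynomials, the dual unit ball of $\|\cdot\|_I$ is the convex hull of the functionals $f\mapsto\pm f(t)$, $t\in I$. This gives the required representation. ∎
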